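\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reg}{\textnormal{reg}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\vecx}{\mathbf{x}}
\newcommand{\vecz}{\mathbf{z}}
\newcommand{\G}[3]{\mathcal{G}\left(#1,#2,#3\right)}

\begin{document}
\title{Nearly Matching Bounds for the Query and Communication Complexity of Pure Equilibria in Lipschitz Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Query and Communication Complexity of Lipschitz Games}
\institute{}
\maketitle

\begin{abstract}
Azrieli and Shmaya proved that an $n$-player, $m$-action, $\lambda$-Lipschitz game has an $\epsilon$-approximate pure Nash equilibrium once the ratio $k=\epsilon/\lambda$ reaches $\sqrt{8n\ln(2mn)}$. For $m=2$ and small $\epsilon$, Goldberg and Katzman showed that finding one takes $\lambda^22^{\Omega(n/k)}$ queries. We show that, for large $n$, every $m\geq2$, every $\epsilon<1$, and every $k$ between the existence bound and a small constant times $n$, the query complexity is
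\[m^n\left(\frac{k}{mn}\right)^{\Theta(k)}.\]
Thus the saving over exhaustive search is the volume of a Hamming ball of radius $\Theta(\epsilon/\lambda)$. The upper bound is \emph{deterministic}, while the lower bound holds even for \emph{randomized two-party communication}. In the same range, the quantum query complexity is the square root of this expression. For randomized algorithms with $m=2$ and $\sqrt{n\log n}\ll k\ll n$, we place the constant hidden in $\Theta(k)$ between $1-o(1)$ and $3+o(1)$.
\end{abstract}

\section{Introduction}

In a $\lambda$-Lipschitz game, no player can alter the payoff of another by more than $\lambda$ by changing her own action. Azrieli and Shmaya \cite{AS13} discovered that this restriction removes the need to randomize. With $n$ players and $m$ actions each, there is an $\epsilon$-approximate Nash equilibrium in pure strategies whenever $\epsilon\geq\lambda\sqrt{8n\ln(2mn)}$. Their proof rounds a mixed equilibrium, so it does not supply an efficient search procedure.

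A pure profile is easy to test, so an equilibrium can always be found by inspecting all $m^n$ of them. One might expect to do far better, since the payoffs at one profile say a great deal about the payoffs nearby. This paper is about the following question.
\begin{quote}
\emph{By how much does the Lipschitz property shorten the search for an approximate pure equilibrium?}
\end{quote}
The natural parameter is $k=\epsilon/\lambda$, the number of players who must move before anyone else's payoff can change by $\epsilon$. When $k$ is at most a small constant times $n$, we determine the logarithm of the saving up to a constant factor.

\subsection{Prior Work}

For unrestricted binary-action games, Babichenko \cite{Bab16} proved an exponential randomized query lower bound for well-supported equilibria of small constant accuracy. Chen, Cheng and Tang \cite{CCT17} and then Rubinstein \cite{Rub16} extended this to approximate equilibria, the latter obtaining $2^{\Omega(n)}$. Babichenko and Rubinstein \cite{BR22} proved a $2^{\Omega(n)}$ bound for communication. G\"o\"os and Rubinstein \cite{GR18} obtained a near-optimal communication bound for two-player games, by way of a near-optimal bound for the End-of-Line problem that we also use.

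The closest work to ours is that of Goldberg and Katzman \cite{GK21}. Their main theorem concerns binary-action games with $\epsilon$ below a small constant and $\lambda\leq\epsilon/\sqrt{8n\log4n}$. It says that finding an $\epsilon$-approximate pure equilibrium with inverse-polynomial probability takes $\lambda^22^{\Omega(n\lambda/\epsilon)}$ profile queries. The proof replaces each player of a hard unrestricted game by a population of $\Theta(k)$ players, so only $\Theta(n/k)$ of the original players fit. Consequently the exponent is never more than $O(\sqrt{n/\log n})$. The bound is vacuous for $\epsilon=\Omega(n\lambda)$, a case they pose as an open problem (see also the survey \cite{Bab19}). They later proved PPAD-completeness for Lipschitz polymatrix games with suitable parameters \cite{GK23}.

On the algorithmic side, Goldberg, Marmolejo-Coss\'io and Wu \cite{GMW19} find mixed equilibria of accuracy arbitrarily close to $\frac18$ in binary-action $\frac1n$-Lipschitz games using $O(\log n)$ queries.

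\subsection{Our Contributions}

Our main result, Theorem \ref{thm:main}, gives the complexity as $m^n(k/mn)^{\Theta(k)}$. It holds for large $n$, all $m\geq2$, all $\epsilon<1$, and $\sqrt{8n\ln(2mn)}\leq k\leq c_0n$, where $c_0>0$ is an absolute constant. It strengthens the theorem of \cite{GK21} in three ways.
\begin{itemize}
\item For two actions, the exponent $\Omega(n/k)$ becomes $n-\Theta(k\log(n/k))$, and an algorithm shows that the second term has the right order. For example, if $\lambda=\frac1n$ and $\epsilon$ is a small constant, the complexity is $2^{(1-\Theta(\epsilon\log(1/\epsilon)))n}$.
\item Any number of actions and any $\epsilon<1$ are allowed. At $\epsilon=1$, every profile is an equilibrium.
\item The lower bound applies to communication, where each party has unlimited access to the payoffs of half of the players. We also obtain corresponding upper and lower bounds for quantum queries.
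\end{itemize}
For randomized algorithms with two actions and $\sqrt{n\log n}\ll k\ll n$, Corollary \ref{cor:binary} locates the constant in the second term within a factor of $3+o(1)$.

The lower bound uses only a \emph{constant} number of populations. Each remaining player holds one symbol of an ``address'' in an End-of-Line graph. We color that graph with constantly many colors so that addresses of the same color are about $3k$ apart. The populations then need only name a color, and this suffices to pull the address to the nearby vertex of that color with Lipschitz payoffs.

Several ingredients come from earlier work. Hiding a path in a fixed-point problem, with a forward and a backward flow along it, is due to Hirsch, Papadimitriou and Vavasis \cite{HPV89}, and Rubinstein \cite{Rub16} combined this with error-correcting codes. Players who announce the parties' local inputs appear in \cite{BR22}. Populations are used to reduce Lipschitz constants in \cite{AS13,GK21}. Our algorithms run local search from random starts or from a covering code, following the satisfiability algorithms of Sch\"oning \cite{Sch99} and Dantsin et al.\ \cite{DGH02}.

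Section \ref{sec:prelim} sets up the models and Section \ref{sec:results} proves the results. One combinatorial lemma is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We adopt these conventions.
\begin{itemize}
\item Vectors are boldface, $[m]=\{1,\ldots,m\}$, and $\log$ has base $2$.
\item For a real $t$, we write $t_+=\max\{t,0\}$ and $\clip(t)=\min\{t_+,1\}$.
\item $d$ denotes Hamming distance. The distance to the empty set is infinite.
\item $V(n,r)$ is the size of a Hamming ball of radius $r$ in $[m]^n$. For $1\leq r\leq n$ we have $V(n,r)\leq(emn/r)^r$, and for integer $r$ also $V(n,r)\geq((m-1)n/r)^r$.
\end{itemize}
We use McDiarmid's inequality \cite{McD89}: if changing one of $n$ independent variables changes $X$ by at most $b$, then $\Pr(X>\E X+t)\leq\exp(-2t^2/(nb^2))$ for $t>0$.

\subsection{The Game Model}

A game assigns a payoff $u_i(\veca)\in[0,1]$ to each player $i\in[n]$ at each profile $\veca\in[m]^n$. We write $(j,\veca_{-i})$ for the profile obtained when $i$ switches to action $j$.

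\begin{definition}[Lipschitz Games]
A game is \emph{$\lambda$-Lipschitz} if $|u_i(\veca)-u_i(\veca')|\leq\lambda\,d(\veca,\veca')$ whenever $a_i=a'_i$. These games form the class $\G nm\lambda$.
\end{definition}

\begin{definition}[Equilibria]
The \emph{regret} of player $i$ is $\reg_i(\veca)=\max_ju_i(j,\veca_{-i})-u_i(\veca)$. A profile is an \emph{$\epsilon$-approximate pure Nash equilibrium} ($\epsilon$-PNE) if all regrets are at most $\epsilon$.
\end{definition}

A move by one player changes the regret of another by at most $2\lambda$. We need the existence theorem of \cite{AS13} with some room to spare, so we repeat its argument.

\begin{lemma}\label{lem:exist}
Every game in $\G nm\lambda$ has a $\lambda\sqrt{2n\ln(2mn)}$-PNE.
\end{lemma}

\begin{proof}
Draw $\veca$ from a mixed Nash equilibrium, and fix $i$ and $j$. Conditioned on $a_i$, the gain $u_i(j,\veca_{-i})-u_i(\veca)$ has mean at most $0$, and each other player affects it by at most $2\lambda$. It therefore exceeds $\lambda\sqrt{2n\ln(2mn)}$ with probability at most $1/(2mn)$. Take a union bound over $i$ and $j$.\qed
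\end{proof}

From now on $k=\epsilon/\lambda$. We call the parameters \emph{admissible} if
\[m\geq2,\qquad0<\epsilon<1,\qquad\sqrt{8n\ln(2mn)}\leq k\leq n.\]
In that case $k\geq\sqrt n$. Hence any fixed polynomial in $n$ and $m$ is at most $m^{o(k)}$ as $n\to\infty$, uniformly in $m$.

\subsection{The Query and Communication Models}

\begin{definition}[Models]
\begin{itemize}
\item A \emph{profile query} at $\veca$ returns $(u_1(\veca),\ldots,u_n(\veca))$.
\item A \emph{quantum query} is the usual reversible version of a profile query, applied in superposition, with payoffs given in a fixed finite encoding.
\item In the \emph{communication model}, Alice knows the payoff functions of the first $\lceil n/2\rceil$ players and Bob knows the rest. They exchange bits until they agree on an output profile.
\end{itemize}
\end{definition}

Costs are worst-case. Randomized and quantum procedures must succeed with probability at least $\frac23$, and randomized protocols may use public coins.

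\subsection{The End-of-Line Problem}

Fix a directed \emph{host graph} $H$ with a root $o$. Loops and parallel edges are allowed. An input to End-of-Line declares each edge \emph{present} or absent. The \emph{type} of a vertex is its pair (in-degree, out-degree), counting present edges only. A \emph{solution} is either the root, if its type is not $(0,1)$, or another vertex whose type is not $(1,1)$.

In the two-party version with gadget $g:\Sigma\times\Sigma\to\{0,1\}$, Alice holds a symbol $\alpha_e$ and Bob a symbol $\beta_e$ for each edge $e$. The edge is present if $g(\alpha_e,\beta_e)=1$.

\begin{theorem}[\cite{GR18}]\label{thm:GR}
There are constants $\Delta\geq2$ and $\nu$, a finite set $\Sigma$, and a gadget $g$ such that, for every large $N$, some host graph with at most $N$ vertices and total degree at most $\Delta$ has the following properties.
\begin{enumerate}[(i)]
\item Two-party End-of-Line needs $N/\log^\nu N$ bits of randomized communication.
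\item Let $f$ map every End-of-Line input to one of its solutions. Then some input has a unique solution and admits at least $N/\log^\nu N$ pairwise disjoint sets of edges such that toggling any one set changes the value of $f$.
\end{enumerate}
\end{theorem}

Part (ii) is the critical block sensitivity bound in Lemma 3 of \cite{GR18}. Part (i) follows from it by their Lemma 4, which is due to G\"o\"os and Pitassi \cite{GP18}.

\section{Results}\label{sec:results}

\begin{theorem}[Main Result]\label{thm:main}
There are absolute constants $c_0,C_0,n_0>0$ such that the following holds for all admissible parameters with $n\geq n_0$ and $k\leq c_0n$. For the problem of finding an $\epsilon$-PNE of a game in $\G nm\lambda$, let $Q$ be any of
\begin{itemize}
\item the deterministic or randomized profile query complexity,
\item the deterministic or randomized communication complexity,
\item the square of the quantum query complexity.
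\end{itemize}
Then
\[m^n\left(\frac{k}{mn}\right)^{C_0k}\leq Q\leq m^n\left(\frac{k}{mn}\right)^{k/8}.\]
\end{theorem}

The section has three parts.
\begin{itemize}
\item Section \ref{subsec:hard} proves the lower bound in a more precise form, Theorem \ref{thm:lower}.
\item Section \ref{subsec:alg} proves the upper bound, Theorem \ref{thm:upper}, and deduces Theorem \ref{thm:main}.
\item Section \ref{subsec:binary} gives a faster algorithm for two actions, Theorem \ref{thm:binary}.
\end{itemize}

\subsection{Hardness of Approximate Pure Equilibria}\label{subsec:hard}

\begin{theorem}\label{thm:lower}
For each $\delta\in(0,1]$ there is a constant $K$ such that, for all admissible parameters with $n$ sufficiently large in terms of $\delta$ and $k\leq n/K$, each quantity $Q$ of Theorem \ref{thm:main} satisfies
\[Q\geq\frac{m^{n-Kk}}{V(n,(3+\delta)k)}.\]
\end{theorem}

The proof is a reduction from End-of-Line. We place a subdivision of the host graph in Hamming space, build a game on it, and show that every $\epsilon$-PNE points to a solution. The first step is the next lemma, in which it is essential that the number of colors is constant.

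\begin{lemma}[Appendix \ref{app:embed}]\label{lem:embed}
For all $\Delta\geq2$ and $\tau>0$ there are constants $q,\ell_0$ with the following property. Let $m\geq2$, and let $\ell\geq\ell_0$, $D$ and $s$ be integers with $\sqrt\ell\leq D\leq\ell/17$ and $s\geq\tau D$. Let $H$ be a host graph of degree at most $\Delta$ with at most $m^{\ell-16D}/V(\ell,D)$ vertices. Then $H$ has a subdivision $\Gamma$ whose vertices $v$ can be given words $\vecz(v)\in[m]^\ell$ and colors $\chi(v)\in\{0,\ldots,q\}$ so that:
\begin{enumerate}[(a)]
\item adjacent vertices have words at distance at most $s$;
\item distinct vertices of the same color have words at distance at least $D$;
\item the root is the unique vertex of color $0$;
\item $\Gamma$ has no cycle of length less than $7$, even ignoring directions.
\end{enumerate}
\end{lemma}

\paragraph{Parameters.}
Fix $\delta$. In this subsection, constants may depend on $\delta$ but on nothing else. Set
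\[\kappa=\lfloor k\rfloor+1,\qquad s=\lceil\delta k/10\rceil,\qquad\rho=\kappa+4s,\qquad D=3\kappa+9s.\]
For large $n$ we have $D\leq(3+\delta)k\leq4k$, and so $s\geq\delta D/40$. Take $\Delta,\Sigma,g$ from Theorem \ref{thm:GR}, and apply Lemma \ref{lem:embed} with $\tau=\delta/40$. We choose $\ell$ and $H$ at the end, since $q$ does not depend on them.

The distance from a word to a vertex $v$ means its distance to $\vecz(v)$. As $2\rho<D$,
\begin{equation}\label{eq:unique}
\text{every word is within distance $\rho$ of at most one vertex of each color.}
\end{equation}

Each edge of $\Gamma$ inherits the symbols $\alpha_e,\beta_e$, and hence the presence, of the edge of $H$ that it subdivides. A \emph{defect} of $\Gamma$ is either the root, if its type is not $(0,1)$, or another vertex whose type is neither $(0,0)$ nor $(1,1)$. Subdividing creates no defects, so every defect is a solution in $H$.

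We will define payoffs $U_i\in[0,1]$ that are $\frac1\kappa$-Lipschitz. Call a profile \emph{stable} if no player can raise $U_i$ from $0$ to $1$ by deviating. The final game has payoffs
\[u_i=\min\{1,\lambda\kappa\}\cdot U_i.\]
It lies in $\G nm\lambda$. Since $\min\{1,\lambda\kappa\}>\epsilon$, each of its $\epsilon$-PNEs is stable.

\paragraph{The players.}
There are $\ell$ \emph{address players}, whose actions form a word $\vecx\in[m]^\ell$. The other players are divided into \emph{populations} of a common size $L$. The \emph{value} of a population is the fraction of its members who play action $1$. Each population has a \emph{signal}, which is a function of the profile with range $[0,1]$. A member receives the signal if she plays $1$, and one minus the signal otherwise. Populations are of two kinds, reporters and controllers.

\paragraph{Reporters.}
Take distinct colors $c,c'$ and a symbol $\sigma\in\Sigma$. Let $S^A_{cc'\sigma}$ be the set of words $\vecz(v)$ over all edges $e=(v,v')$ of $\Gamma$ with $\chi(v)=c$, $\chi(v')=c'$ and $\alpha_e=\sigma$. There is a population with value $r^A_{cc'\sigma}$ and signal
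\[\clip\left(1-\frac{d(\vecx,S^A_{cc'\sigma})-3s}{\kappa}\right).\]
Define $r^B_{cc'\sigma}$ in the same way from Bob's symbols. Put $\pi_{cc}=0$ and
\[\pi_{cc'}=\max_{\sigma,\sigma':\,g(\sigma,\sigma')=1}\min\{r^A_{cc'\sigma},r^B_{cc'\sigma'}\}.\]
Informally, $\pi_{cc'}$ indicates a present edge with colors $(c,c')$ near $\vecx$.

\paragraph{Controllers.}
There is a population with value $y_c$ for each color $c$, and one more with value $h$. We call $y_c$ the \emph{mass} of $c$. Write
\[Y=\sum_cy_c,\qquad\eta=h-\tfrac12,\qquad B=16\left(-\eta-\tfrac14\right)_+,\]
and define
\begin{align*}
p_c&=y_c+(1+\eta)\sum_{c'}\pi_{c'c}\,y_{c'}+(1-\eta)\sum_{c'}\pi_{cc'}\,y_{c'}+\ind{c=0}B,\\
p^*&=\max_cp_c,\qquad\qquad\mu=\max_{c\neq c'}\pi_{cc'}(y_c+y_{c'}).
\end{align*}
Each controller has a \emph{drive} $\psi$, and its signal is $\clip(\frac12+100\psi)$. The drive of $y_c$ is $p_c-p^*+1-Y$. The drive of $h$ is $\mu-0.91$.

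The intended behavior is as follows. Mass moves to the colors with the highest score $p_c$. For $\eta=0$ the scores are of the type used by Motzkin and Straus \cite{MS65}, and favor concentration on one edge. Positive $\eta$ pushes the mass forward along a path, negative $\eta$ pushes it backward, and $\eta=-\frac12$ sends it to the root. In turn, $\eta$ is pushed up when the mass sits on a present edge and down when it does not.

\paragraph{Address players.}
Let $\phi(t)=\clip(1-2(t-\rho)/\kappa)$. For an address player $i$, set $A_{i,0}(\vecx)=\ind{x_i=z_i(o)}$, and for $c\neq0$ set
\[A_{i,c}(\vecx)=\frac12+\sum_{v:\,\chi(v)=c}\phi\big(d(\vecx,\vecz(v))\big)\left(\ind{x_i=z_i(v)}-\frac12\right).\]
Her payoff is
\[U_i=\sum_c\omega_cA_{i,c}(\vecx),\qquad\text{where}\quad\omega_c=\frac{(y_c-\frac15)_+}{\max\left\{\frac12,\sum_{c'}(y_{c'}-\frac15)_+\right\}}.\]

The drives and the vector $(\omega_c)$ are Lipschitz functions of the population values alone, and these functions depend only on $q$ and $g$. So there is an integer constant $K_0$ such that changing one value by $t$ changes each drive, and $(\omega_c)$ in the $1$-norm, by at most $K_0|t|$. We take $L=200K_0\kappa$.

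\begin{lemma}\label{lem:lip}
The payoffs $U_i$ lie in $[0,1]$ and are $\frac1\kappa$-Lipschitz. Moreover, if $\vecx$ is within distance $\rho$ of a vertex $v$, then $A_{i,\chi(v)}(\vecx)=\ind{x_i=z_i(v)}$.
\end{lemma}

\begin{proof}
A reporter's signal depends only on $\vecx$ and is $\frac1\kappa$-Lipschitz. One player changes any drive by at most $\frac1{200\kappa}$, and so changes a controller's signal by at most $\frac1{2\kappa}$.

Let $d(\vecx,\vecx')\leq1$ and $c\neq0$. Two vertices that each contribute a nonzero term to $A_{i,c}(\vecx)$ or $A_{i,c}(\vecx')$ have words at distance less than $2\rho+\kappa+1\leq D$. So at most one vertex contributes. It follows that $A_{i,c}\in[0,1]$, that the last assertion holds, and that $|A_{i,c}(\vecx)-A_{i,c}(\vecx')|\leq\frac2\kappa\cdot\frac12$ when $x_i=x'_i$. All three facts are immediate for $c=0$.

Since $\omega_c\geq0$ and $\sum_c\omega_c\leq1$, an address player's payoff lies in $[0,1]$. Another address player changes it by at most $\frac1\kappa$, and a population member by at most $\frac1{200\kappa}$.\qed
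\end{proof}

\begin{lemma}\label{lem:basic}
Every stable profile satisfies the following.
\begin{description}
\item[(R1)] If $(v,v')$ is present and $v$ is within distance $3s$ of $\vecx$, then $\pi_{\chi(v)\chi(v')}=1$.
\item[(R2)] If $\pi_{cc'}>0$, then some present edge with colors $(c,c')$ has both ends within distance $\rho$ of $\vecx$.
\item[(C1)] $0.99<Y<1.01$.
\item[(C2)] If $y_c>0$, then $p_c>p^*-0.02$.
\item[(C3)] If $h>0$, then $\mu>0.9$. If $h<1$, then $\mu<0.92$.
\end{description}
\end{lemma}

\begin{proof}
Suppose a signal equals $1$, and still equals $1$ after any one member of its population deviates. Stability then forces the value of that population to be $1$. The same holds with $0$ in place of $1$.

A reporter with set $S$ therefore has value $1$ if $d(\vecx,S)\leq3s$, and value $0$ if $d(\vecx,S)\geq\kappa+3s$. The first fact gives (R1). By the second, $\pi_{cc'}>0$ yields edges $e,e'$ with colors $(c,c')$ and $g(\alpha_e,\beta_{e'})=1$, whose tails are within $\kappa+3s$ of $\vecx$. All their ends are then within $\rho$ of $\vecx$. By \eqref{eq:unique} and Lemma \ref{lem:embed}(d), $e=e'$. This proves (R2).

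One deviation changes a drive by at most $0.005$. So a controller has value $1$ if its drive is at least $0.01$, and value $0$ if its drive is at most $-0.01$. This gives (C3). If $Y\leq0.99$, a color attaining $p^*$ would have mass $1$, which is absurd. Hence $Y>0.99$. Any color with $y_c>0$ satisfies $p_c-p^*+1-Y>-0.01$. This yields both $Y<1.01$ and (C2).\qed
\end{proof}

\begin{lemma}\label{lem:sound}
In every stable profile, some defect is within distance $3s$ of $\vecx$.
\end{lemma}

\begin{proof}
Suppose not. We reach a contradiction in five steps.

\paragraph{Step 1: $h>0$.}
If $h=0$, then $p_0\geq B=4$, while $p_c\leq2Y<3$ for $c\neq0$. By (C2), all mass is on color $0$. Then $\omega_0=1$, and stability forces $\vecx=\vecz(o)$. The root is thus not a defect, so it has a present outgoing edge. By (R1), $\mu\geq Y>0.99$, contrary to (C3).

\paragraph{Step 2: the address lies at an edge.}
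By (C3) and (R2), there is a present edge $(v_1,v_2)$ with both ends within $\rho$ of $\vecx$, whose two colors have total mass above $0.9$. The other colors have total mass below $0.11$. Hence $\omega_{\chi(v_1)}+\omega_{\chi(v_2)}=1$.

Suppose $z_i(v_1)=z_i(v_2)\neq x_i$ for some $i$. By Lemma \ref{lem:lip}, player $i$ receives $0$. Switching to $z_i(v_1)$ brings $\vecx$ closer to both vertices and gives her $1$, contrary to stability. So $\vecx$ agrees with $\vecz(v_1)$ and $\vecz(v_2)$ wherever they agree with each other. In particular, it is within distance $s$ of both.

\paragraph{Step 3: the scores near this edge.}
There is no defect within $3s$ of $\vecx$, so the edge extends uniquely to a path of present edges
\[v_{-1},\ v_0,\ v_1,\ v_2,\ v_3,\ v_4.\]
If $v_0$ or $v_1$ is the root, the path starts there instead. Only its first vertex can be the root. By Lemma \ref{lem:embed}(d) and \eqref{eq:unique}, its vertices are distinct and have distinct colors. Write $w_j=y_{\chi(v_j)}$ and $P_j=p_{\chi(v_j)}$, with $w_j=0$ if $v_j$ does not exist.

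Let $0\leq j\leq3$, with $v_j$ existing. By (R2) and \eqref{eq:unique}, a nonzero entry of $\pi$ involving $\chi(v_j)$ comes from a present edge at $v_j$. By (R1), each such edge gives an entry equal to $1$. Therefore
\begin{equation}\label{eq:score}
P_j=w_j+(1+\eta)w_{j-1}+(1-\eta)w_{j+1}+\ind{v_j=o}B.
\end{equation}
One of $P_1,P_2$ is at least $w_1+w_2$, so $p^*>0.9$.

Now let $c$ be a color other than those of $v_0,\ldots,v_3$. All entries of $\pi$ linking $c$ to $\chi(v_1)$ or $\chi(v_2)$ vanish, so $p_c<0.22+\ind{c=0}B$. By (C2),
\begin{equation}\label{eq:outside}
\text{such a color $c$ has $y_c=0$, unless $c=0$ and $B>0$.}
\end{equation}
In particular, $w_4=0$.

\paragraph{Step 4: $\eta>-0.03$.}
Suppose $\eta\leq-0.03$. Let $j\in\{1,2,3\}$ be the largest index with $w_j>0$. If $v_j$ is the root, then $j=1$, and \eqref{eq:outside} gives $w_1=Y$. Then $\mu>0.99$ although $h<1$, contrary to (C3).

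Otherwise $v_{j-1}$ exists. Using \eqref{eq:score}, $w_{j+1}=0$ and $1+\eta\geq|\eta|$, we get
\[P_{j-1}-P_j\geq|\eta|(w_j+w_{j-1})+(1+\eta)w_{j-2}\geq|\eta|(w_1+w_2)>0.027.\]
This contradicts (C2).

\paragraph{Step 5: no value of $\eta$ remains.}
We now have $B=0$, so $Y=w_0+w_1+w_2+w_3$ by \eqref{eq:outside}. Let $j\in\{0,1,2\}$ be the smallest index with $w_j>0$. By (C2) and \eqref{eq:score},
\begin{equation}\label{eq:forward}
0.02>P_{j+1}-P_j=\eta(w_j+w_{j+1})+(1-\eta)w_{j+2}.
\end{equation}
If $\eta\geq0.03$, the right side is at least $\eta(w_1+w_2)>0.027$. Hence $|\eta|<0.03$, and in particular $h<1$. Now \eqref{eq:forward} gives
\[w_{j+2}<\frac{0.02+0.03\cdot1.01}{0.97}<0.06.\]
If $j=0$, then $P_3=w_3+(1+\eta)w_2<0.18$, so $w_3=0$ by (C2). In every case, therefore,
\[w_j+w_{j+1}=Y-w_{j+2}>0.93.\]
Applying (R1) to $(v_j,v_{j+1})$ gives $\mu>0.93$, contrary to (C3).\qed
\end{proof}

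\begin{proof}[Theorem \ref{thm:lower}]
There are constantly many populations, so together they have at most $K_1k$ members for a constant $K_1$. Let all remaining players be address players, so that $\ell\geq n-K_1k$. Set
\[N=\left\lfloor m^{\ell-16D}/V(n,D)\right\rfloor.\]
Note that $V(n,D)\leq m^{4k}(en/4k)^{4k}$. So if $K$ is large enough and $k\leq n/K$, we have $\ell\geq3n/4$, $\sqrt\ell\leq D\leq\ell/17$ and $N\geq m^{n/2}$. Lemma \ref{lem:embed} then applies to the host graph that Theorem \ref{thm:GR} provides for $N$. Put $M=N/\log^\nu N$. We show that $Q=\Omega(M)$ in each model.

\paragraph{Communication.}
Only the reporters' payoff functions depend on the End-of-Line input. Number the players so that the $r^A$ populations belong to Alice and the $r^B$ populations to Bob. Each party can then construct its own payoff functions. Once they have found an $\epsilon$-PNE, at most $q+1$ vertices lie within $3s$ of its address, by \eqref{eq:unique}. They exchange the symbols on the edges at those vertices, which takes $O(1)$ bits. By Lemma \ref{lem:sound} this reveals a solution. So $Q=\Omega(M)$ by Theorem \ref{thm:GR}(i).

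\paragraph{Profile queries.}
The payoffs at a profile depend only on the symbols of edges whose tail is within $\rho$ of $\vecx$. There are at most $(q+1)\Delta$ such edges. Alice and Bob can thus answer a query with $O(1)$ bits, and again $Q=\Omega(M)$.

\paragraph{Quantum queries.}
By Theorem \ref{thm:GR}(i), $g$ is not constant. Fix one pair of symbols for present edges and one for absent edges. By the locality just noted, a quantum profile query can be simulated with $O(1)$ quantum queries to the edges. So an algorithm with $T$ queries solves End-of-Line with $O(T+1)$ queries.

Let $f$ map each input to the solution that this algorithm is most likely to output. Take the input given by Theorem \ref{thm:GR}(ii), and let $v$ be its unique solution. On that input, $v$ is output with probability at least $\frac23$. After any one of the disjoint sets is toggled, $v$ is output with probability at most $\frac12$, because either it is not a solution or another solution is at least as likely. The algorithm thus distinguishes, with constant advantage, no marked item from one marked item among at least $M$. This takes $\Omega(\sqrt M)$ quantum queries \cite{BBBV97}, so $T^2=\Omega(M)$.

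\medskip
Finally, $\log N\leq n\log m$, so $Q\geq N/m^k$ for large $n$. Also
\[N\geq\frac{m^{n-(K_1+64)k}}{2\,V(n,(3+\delta)k)}.\]
Taking $K\geq K_1+66$ completes the proof.\qed
\end{proof}

\subsection{A Deterministic Upper Bound}\label{subsec:alg}

Both of our algorithms use the following procedure, which we call a \emph{run}. Start from a given profile. While some player has regret above $\epsilon$, let the first such player switch to a best response. Give up if $n$ switches do not lead to an $\epsilon$-PNE. A run costs $O(n^2m)$ profile queries. Alice and Bob can carry it out with $O(n\log(nm))$ bits, since each can compute the regrets of their own players.

\begin{theorem}\label{thm:upper}
For all admissible parameters with $n$ sufficiently large, each quantity $Q$ of Theorem \ref{thm:main} is at most $m^n(k/mn)^{k/8}$.
\end{theorem}

The idea is that a whole Hamming ball of starting profiles leads to an equilibrium, so it is enough to try one start in every ball.

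\begin{proof}
By Lemma \ref{lem:exist}, the game has an $\frac\epsilon2$-PNE $\vecz$. Let $r=\lfloor k/4\rfloor$. Consider a run whose start differs from $\vecz$ only on a set $W$ of at most $r$ players.

While only members of $W$ have moved, every player outside $W$ has regret at most $\frac\epsilon2+2\lambda r\leq\epsilon$. So no one outside $W$ ever moves. Any two profiles of the run are then within distance $r$. A player who has switched to a best response therefore has regret at most $2\lambda r<\epsilon$ from then on. Each player moves at most once, and the run succeeds.

Choose $\lceil(n\ln m+1)m^n/V(n,r)\rceil$ profiles independently and uniformly. A given ball of radius $r$ misses all of them with probability at most $m^{-n}/e$. So some set $\mathcal C$ of at most this size, independent of the game, meets every such ball. The deterministic algorithm and protocol perform a run from every member of $\mathcal C$. Quantum search \cite{Gro96,BBHT98} finds a successful start using $O(\sqrt{|\mathcal C|})$ runs.

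In every case $Q\leq(nm)^{O(1)}m^n/V(n,r)$. We have $V(n,r)\geq(2mn/k)^{k/4-1}$, and for large $n$ the polynomial factor is at most $(2mn/k)^{k/8-1}$.\qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}]
The upper bound is Theorem \ref{thm:upper}. For the lower bound, apply Theorem \ref{thm:lower} with $\delta=1$. Since $V(n,4k)\leq(mn/k)^{4k}$ and $m\leq mn/k$, we may take $C_0=K+4$ and any positive $c_0\leq1/K$.\qed
\end{proof}

\begin{remark}
The theorem of \cite{GK21} allows inverse-polynomial success probability, and so does our query bound. Choose $c_0$ small enough that the lower bound of Theorem \ref{thm:main} is at least $m^{n/2}$. Suppose $T$ profile queries suffice for success probability $2^{-k}$. Repeating $\lceil2^{k+1}\rceil$ times, and checking each output with $nm$ queries, gives success probability above $\frac23$. Hence $T\geq m^n(k/mn)^{(C_0+2)k}$ for large $n$.
\end{remark}

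\subsection{A Faster Algorithm for Binary-Action Games}\label{subsec:binary}

With two actions, the successful starts are about as numerous as the points of a ball of radius $k$.

\begin{theorem}\label{thm:binary}
Let $t=\sqrt{n\ln(4n)}$, and let $r$ be an integer with $0\leq r\leq\min\{k-5t,\frac n2-t\}$. In every game in $\G n2\lambda$, a run succeeds from at least $\frac12\binom nr$ starting profiles. Hence the randomized query and communication complexities of finding an $\epsilon$-PNE are $O\left(n^22^n/\binom nr\right)$.
\end{theorem}

We take an equilibrium of a noisy version of the game and perturb it with twice as much noise. The players are then nearly best-responding at the \emph{center} of the subcube between the equilibrium and its perturbation. No corner of that subcube is too far from the center.

\begin{proof}
Write $\veca\oplus S$ for $\veca$ with the actions of the players in $S$ flipped. Let $\theta=(r+t)/n\leq\frac12$, and let $F$ contain each player independently with probability $\theta/2$. The game
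\[\tilde u_i(j,\veca_{-i})=\E\,u_i\big(j,(\veca\oplus F)_{-i}\big)\]
is $\lambda$-Lipschitz. By Lemma \ref{lem:exist} it has a $\sqrt2\lambda t$-PNE $\vecz$. With $\bar z_i$ denoting the action other than $z_i$, put
\[f_i(S)=\frac1\lambda\Big(u_i\big(\bar z_i,(\vecz\oplus S)_{-i}\big)-u_i\big(z_i,(\vecz\oplus S)_{-i}\big)\Big).\]
Then $|f_i(S)-f_i(S')|\leq2|S\triangle S'|$ and $\E f_i(F)\leq\sqrt2\,t$. Let $\bar f_i(W)$ be the average of $f_i$ over all subsets of $W$. Adding one element to $W$ changes $\bar f_i(W)$ by at most $1$.

Now let $W$ contain each player independently with probability $\theta$. A uniform subset of $W$ is distributed as $F$, so $\E\bar f_i(W)\leq\sqrt2\,t$. Call $W$ \emph{good} if $r\leq|W|\leq r+2t$ and $\bar f_i(W)\leq3t$ for all $i$. By McDiarmid's inequality, $W$ is good with probability at least $1-(n+2)(4n)^{-2}\geq\frac12$. Since $\theta\leq\frac12$, each good set has probability at most $\theta^r(1-\theta)^{n-r}\leq1/\binom nr$. So there are at least $\frac12\binom nr$ good sets.

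Let $W$ be good and $S\subseteq W$. A uniform subset of $W$ differs from $S$ in $|W|/2$ elements on average. Therefore, for every $i$,
\[f_i(S)\leq\bar f_i(W)+|W|\leq r+5t\leq k.\]
So at $\vecz\oplus S$, only players in $S$ can have regret above $\epsilon$. When one of them switches, she leaves $S$. The run from $\vecz\oplus W$ thus succeeds within $|W|$ switches. Finally, $O(2^n/\binom nr)$ uniformly random starts include a successful one with probability at least $\frac23$.\qed
\end{proof}

\begin{corollary}\label{cor:binary}
Let $\epsilon<1$, and suppose that $k/\sqrt{n\ln n}\to\infty$ and $k/n\to0$. Let $Q$ be the randomized query or communication complexity of finding an $\epsilon$-PNE of a game in $\G n2\lambda$. Then
\[2^n\left(\frac kn\right)^{(3+o(1))k}\leq Q\leq2^n\left(\frac kn\right)^{(1-o(1))k}.\]
\end{corollary}

\begin{proof}
Since $k/n\to0$, any factor $2^{O(k)}$ is $(n/k)^{o(k)}$. The lower bound now follows from Theorem \ref{thm:lower}, as $\delta$ is arbitrary. For the upper bound, apply Theorem \ref{thm:binary} with $r=\lfloor k-5t\rfloor=(1-o(1))k$, and use $\binom nr\geq(n/k)^r$.\qed
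\end{proof}

\section{Further Directions}

Two gaps remain. The first is the exact constant in Corollary \ref{cor:binary}. Our lower bound spends distance $k$ around each of two vertices so that the reporters can detect them, and another $k$ between them so that the address players can reverse their preferences. We do not know whether all three are needed.

The second is the range $\epsilon>c_0n\lambda$, where Theorem \ref{thm:main} gives no lower bound. Our constant $c_0$ is small and has not been optimized. It would be interesting to find the largest ratio $\epsilon/(n\lambda)$ at which binary-action games still require exponentially many queries.

\appendix

\section{Proof of Lemma \ref{lem:embed}: An Embedding with Few Colors}\label{app:embed}

We first embed the graph at random and separate nearby vertices by labels drawn from a polynomially large set. We then write these labels into the $16D$ spare coordinates, after which constantly many colors suffice. We twice use the fact that the edges of a simple graph of degree at most $\Delta$ can be split greedily into $2\Delta$ matchings.

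\begin{proof}
Let $H$ have $N$ vertices. Replace each edge by a directed path with $7$ edges. The resulting graph $H_0$ has degree at most $\Delta$ and at most $N+3\Delta N\leq4\Delta N$ vertices. Every subdivision of $H_0$ satisfies (d).

\paragraph{A random embedding.}
Let $\ell_1=\ell-16D$. Give the vertices of $H_0$ independent uniform words $\vecz'(v)\in[m]^{\ell_1}$. Replace each edge $(v,v')$ by a path with $\ell_1$ edges. Its $j$th internal vertex receives the word that agrees with $\vecz'(v')$ in the first $j$ places and with $\vecz'(v)$ elsewhere. Call this graph $H_1$. Its adjacent vertices have words at distance at most $1$.

Split the edges of $H_0$ into $2\Delta$ matchings. This divides the vertices of $H_1$ into at most $2\Delta\ell$ families. One family consists of the vertices of $H_0$. Each other family consists of the $j$th internal vertices on the edges of one matching, for one value of $j$. A family has at most $4\Delta N$ members, and their words are independent and uniform.

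Fix a family and a ball of radius $D$ in $[m]^{\ell_1}$. The number of members whose words lie in the ball is binomial, with mean at most $4\Delta N\,V(\ell,D)/m^{\ell_1}\leq4\Delta$. Let $T=\lceil2\ell\log m\rceil$. For large $\ell$, the probability that this number reaches $T$ is at most
\[\frac{(4\Delta)^T}{T!}\leq2^{-T}\leq m^{-2\ell}.\]
There are at most $2\Delta\ell m^\ell<m^{2\ell}$ pairs of a family and a ball. So we can fix the words so that every ball of radius $D$ contains the words of fewer than $J=2\Delta\ell T$ vertices of $H_1$. Greedily assign labels $\gamma(v)\in[J]$ so that distinct vertices with the same label have words at distance more than $D$.

\paragraph{Recording the labels.}
Greedy selection gives a code in $[m]^{8D}$ with minimum distance at least $D$ and size at least
\[\frac{m^{8D}}{V(8D,D)}\geq\frac{m^{8D}}{(8em)^D}\geq m^{2D},\]
where we used $8e<m^5$. Since $D\geq\sqrt\ell$, this exceeds $J$ once $\ell$ is large in terms of $\Delta$. Assign distinct codewords $\mathbf c(1),\ldots,\mathbf c(J)$ to the labels. For a vertex $v$ of $H_1$, define
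\[\vecz(v)=\big(\mathbf c(\gamma(v)),\ \vecz'(v),\ \mathbf c(\gamma(v))\big)\in[m]^\ell.\]
Two distinct vertices either have different labels, or have middle blocks at distance more than $D$. Hence:
\begin{quote}
$(*)$ The words of distinct vertices of $H_1$ are at distance at least $D$, even if one of the two outer blocks is deleted.
\end{quote}

\paragraph{The final subdivision.}
Let $b=\lceil8/\tau\rceil$, so that $bs\geq8D$. To obtain $\Gamma$, replace each edge $(v,v')$ of $H_1$ by a path with $2b+1$ edges, along which $\vecz(v)$ is rewritten into $\vecz(v')$. The first $b$ steps rewrite the first block, at most $s$ symbols at a time. The next step rewrites the middle block, which changes at most one symbol. The last $b$ steps rewrite the last block, again at most $s$ symbols at a time. This gives (a).

Give the root color $0$ and the other vertices of $H_1$ color $1$. Split the edges of $H_1$ into $2\Delta$ matchings. For each matching and each $j\in[2b]$, use one new color for the $j$th internal vertices on the edges of that matching. Then (c) holds, and $q=1+4\Delta b$ depends only on $\Delta$ and $\tau$.

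For color $1$, property (b) follows from $(*)$. Two distinct internal vertices of the same color occupy the same position $j$ on vertex-disjoint edges of $H_1$. If $j\leq b$, their words agree with those of the two tails outside the first block. If $j>b$, their words agree with those of the two heads outside the last block. In both cases $(*)$ gives (b).\qed
\end{proof}

\end{document}
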